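\documentclass[12pt]{article}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\expit}{expit}
\DeclareMathOperator{\logit}{logit}
\newcommand{\op}{o_{\mathrm p}}
\newcommand{\Op}{O_{\mathrm p}}

\title{A short proof of asymptotic linearity for a super-efficient estimator of the average treatment effect}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doubly robust estimators of causal effects divide by an estimated propensity score and can be unstable when that score is small. Benkeser, Cai and van der Laan proposed using the probability of treatment given the fitted outcome regression in its place, and showed that the resulting estimator is asymptotically linear. Their proof splits a remainder into four terms, one of which needs a projection lemma and one of which is assumed to be negligible. We give a shorter proof by conditioning on the fitted outcome regression. Both the weight and the targeted fit are then constant, and the remainder becomes a product of estimation errors plus a covariance. Under the smoothness condition, that covariance is at most a multiple of a variance. The proof needs no lemma, drops two of the original hypotheses, and also covers the one-step estimator. We make explicit two requirements that the original proof uses tacitly, and show by example that the theorem is false without either of them.
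\end{abstract}
{\bf Key words:} causal inference, average treatment effect, asymptotic linearity, collaborative targeted minimum loss estimation, conditional covariance

\section{Introduction}

Observational studies are often used to learn how a treatment changes an outcome on average. The standard efficient estimators of this average treatment effect (ATE) are the one-step estimator \citep{Bickel} and the targeted minimum loss estimator, or TMLE \citep{vdLRubin}. Each begins with an estimate of the outcome regression (OR) and corrects it using the reciprocal of an estimated propensity score (PS). When the covariates predict treatment well, this correction can be very noisy.

\citet{BCvdL}, hereafter BCvdL, proposed a collaborative TMLE (CTMLE) in which treatment is regressed on the fitted OR alone. This adaptive PS is usually inconsistent for the true PS, so the familiar product bound does not make the remainder negligible. Their main theorem states that the estimator is asymptotically linear nonetheless. Their proof introduces two further propensity scores, which condition on two and on three regression functions. It splits the remainder into four terms, bounds one by a lemma on $L^2$ projections, and assumes that another is negligible.

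Several later works are related. \citet{Bonvini} and \citet{vdLLC} use smoothness conditions of the same kind to obtain doubly robust inference with other estimators. \citet{CH} and \citet{Waagepetersen} study adjustment for general learned representations. The latter authors center their limit theorem at a target that depends on the representation, and their Proposition 13 bounds the distance to the true target by the first power of an OR error. Closest to our argument, \citet[Propositions 1 and 2]{DF} express the bias from adjusting for a reduction of the covariates as a weighted conditional covariance; see also \citet{Chernozhukov} and \citet[Lemma 3.1]{Clivio}.

In this work, we show that such a covariance gives a direct proof of the theorem of BCvdL. The theorem and its smoothness condition are theirs, the covariance form of the bias is that of D'Amour and Franks, and the inequality we apply to it is classical. Our contribution is to combine these with the observation that the targeted OR is a function of the initial OR. We are not aware of an earlier proof along these lines.

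\section{Background}

\subsection{Identification of the ATE}

The data are $n$ independent draws of $O=(W,A,Y)$ from $P_0$, with covariates $W$, treatment $A\in\{0,1\}$ and outcome $Y\in[0,1]$. The PS is $\bar G_0(w):=\pr(A=1\mid W=w)$, assumed to lie in $(0,1)$ almost surely, and the OR is $\bar Q_0(w):=\E(Y\mid A=1,W=w)$. As in the theorem of BCvdL, the estimand is $\psi_0:=\E[\bar Q_0(W)]$. Under the usual causal assumptions this is the mean outcome under treatment, and the ATE is its difference from the analogous mean under control.

We write $P_0f$ and $P_nf$ for the population and sample means of $f(O)$, and $\|f\|:=(P_0f^2)^{1/2}$. Expectations, variances and covariances always refer to a new draw $O$, with the sample and all fitted functions held fixed. The symbols $\op$ and $\Op$ refer to the randomness of the sample.

\subsection{Estimators}\label{sec:est}

The CTMLE is computed in four steps:
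\begin{enumerate}
\item {\it fit the OR}: obtain an estimate $\bar Q_n$ of $\bar Q_0$ with values in $(0,1)$;
\item {\it fit the adaptive PS}: regress $A$ on $\bar Q_n(W)$, giving a positive function $\bar G_n(w\mid\bar Q_n)$ of $\bar Q_n(w)$;
\item {\it target}: let $\epsilon_n$ be the coefficient in the logistic regression of $Y$ on $A/\bar G_n(W\mid\bar Q_n)$, with offset $\logit\bar Q_n(W)$ and no intercept, and set
\[
\bar Q_n^\#(w):=\expit\{\logit\bar Q_n(w)+\epsilon_n/\bar G_n(w\mid\bar Q_n)\}\ ;
\]
\item {\it average}: $\psi_n^\#:=P_n\bar Q_n^\#$.
\end{enumerate}
We use the abbreviations
\begin{gather*}
U:=\bar Q_n(W),\qquad V:=\bar Q_0(W),\qquad q:=\bar Q_n^\#(W),\\
g:=\bar G_n(W\mid\bar Q_n),\qquad \pi:=\E(A\mid U)\ .
\end{gather*}
Thus $q$ estimates $V$, and $g$ estimates $\pi$. The estimated and limiting influence functions are
\[
D_n:=\frac{A}{g}(Y-q)+q-\psi_n^\#,\qquad
D_0:=\frac{A}{\E(A\mid V)}(Y-V)+V-\psi_0\ .
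\]
In the notation of BCvdL, $D_0=D^*(\cdot\mid\bar Q_0,Q_{0,W},\bar G_0(\cdot\mid\bar Q_0))$.

\subsection{Large-sample theory}\label{sec:theory}

Besides the central limit theorem, the proof uses one standard result \citep[Lemma 19.24]{vdV}. If random functions $h_n$ belong to a fixed $P_0$-Donsker class with probability tending to one, and $\|h_n\|=\op(1)$, then
\begin{equation}\label{equi}
(P_n-P_0)h_n=\op(n^{-1/2})\ .
\end{equation}
As for any TMLE, this reduces the problem to showing that the remainder
\[
R_n:=\E\left[\frac{(g-A)(q-V)}{g}\right]
\]
is $\op(n^{-1/2})$. The difficulty is that $g$ need not approach $\E(A\mid W)$, so $R_n$ appears to be of first order in $q-V$.

\section{Main result}

We prove the following theorem. The regularity conditions and the complete proof are in Appendix A.

\begin{theorem}[Benkeser, Cai and van der Laan]\label{thm}
If the regularity conditions of Appendix A hold, then
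\[
\psi_n^\#-\psi_0=\frac1n\sum_{i=1}^nD_0(O_i)+\op(n^{-1/2})\ ,
\]
and the law of $n^{1/2}(\psi_n^\#-\psi_0)$ tends to $N(0,\tau_0^2)$, where $\tau_0^2:=P_0D_0^2$.
\end{theorem}

The idea is to work within a level set of $U$. There $g$ is constant by step 2, and hence $q$ is constant by step 3. The mean of $(g-A)(q-V)$ on the level set is therefore the product of the two means plus the covariance of $A$ and $V$. The product is of second order because both of its factors are estimation errors. If the regression of $A$ on $V$ is Lipschitz, the covariance is at most a multiple of the variance of $V$. That variance is at most the mean squared distance of $V$ from the constant $q$, so it too is of second order.

\section{Discussion}

The proof compares no pair of population propensity scores. This is why the two auxiliary scores, the projection lemma and the four-term decomposition are all unnecessary. Condition (vi) of BCvdL and their rate condition on the initial OR are not used, and the one-step estimator needs no separate analysis of its remainder.

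BCvdL asked whether their smoothness condition could be weakened. Given the other conditions, our argument identifies the necessary and sufficient replacement, namely that an average conditional covariance be $\op(n^{-1/2})$; see (\ref{exact}). This is a real restriction, which does not follow from the assumed rates of convergence (Appendix B).

The comparison of $\tau_0^2$ with the efficiency bound is a separate matter from Theorem \ref{thm}. It requires an assumption on the conditional variance of the outcome; see \citet[Example 3.10 and Remark 3.11]{CH}.

\appendix
\section*{Appendix A. Details for Theorem 1}

\subsection*{Regularity conditions}

The numbering (i)--(v) follows BCvdL. Condition (b) is used in their proof but not listed there.
\begin{enumerate}
\item[(i)] $P_nD_n=\op(n^{-1/2})$;
\item[(ii)] $\|q-V\|=\op(n^{-1/4})$;
\item[(iii)] $\|g-\pi\|=\op(n^{-1/4})$;
\item[(iv)] $\|D_n-D_0\|=\op(1)$, and some fixed $P_0$-Donsker class contains $D_n-D_0$ with probability tending to one;
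\item[(v)] $\E(A\mid U,V)=f_n(U,V)$, where, for some finite $L_n=\Op(1)$,
\[
|f_n(u,v)-f_n(u,v')|\le L_n|v-v'|
\]
for all $(u,v)$ and $(u,v')$ in a set that contains $(U,V)$ almost surely;
\item[(b)] $1/g\le M_n$ almost surely, for some finite $M_n=\Op(1)$.
\end{enumerate}

\subsection*{Proof of Theorem 1}

\begin{proof}
Both $g$ and $q=\expit(\logit U+\epsilon_n/g)$ are functions of $U$. In particular, $\E[(\pi-A)(q-V)\mid U]=\cov(A,V\mid U)$. Writing $g-A=(g-\pi)+(\pi-A)$, we obtain
\begin{equation}\label{split}
R_n=\E\left[\frac{(g-\pi)(q-V)}{g}\right]+\E\left[\frac{\cov(A,V\mid U)}{g}\right]\ .
\end{equation}
Given $U$, let $V'$ be an independent copy of $V$. The covariance is unchanged when $A$ is replaced by $\E(A\mid U,V)$, so (v) gives
\begin{align*}
|\cov(A,V\mid U)|
&=\tfrac12\bigl|\E[\{f_n(U,V)-f_n(U,V')\}(V-V')\mid U]\bigr|\\
&\le L_n\var(V\mid U)\ \le\ L_n\E[(q-V)^2\mid U]\ .
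\end{align*}
By (b), the Cauchy--Schwarz inequality, (ii) and (iii),
\[
|R_n|\le M_n\bigl(\|g-\pi\|\,\|q-V\|+L_n\|q-V\|^2\bigr)=\op(n^{-1/2})\ .
\]

The rest is the usual linearization. The function $D_n$ is bounded by (b), so $D_0$ is square integrable by (iv). Since $\E[A(Y-V)\mid W]=0$, we have $P_0D_0=0$ and $P_0D_n=\psi_0-\psi_n^\#+R_n$. Hence
\begin{equation}\label{lin}
\psi_n^\#-\psi_0=P_nD_0-P_nD_n+(P_n-P_0)(D_n-D_0)+R_n\ .
\end{equation}
The second term is $\op(n^{-1/2})$ by (i), and so is the third by (iv) and (\ref{equi}). This proves the expansion, and the central limit theorem for $P_nD_0$ gives the limit law.
\end{proof}

\subsection*{The one-step estimator}

Set $\epsilon_n=0$ in Section \ref{sec:est}, so that $q=U$. The collaborative one-step estimator of BCvdL is then $\psi_n^\#+P_nD_n$. The proof above did not use the value of $\epsilon_n$, and adding $P_nD_n$ to (\ref{lin}) cancels the only term that needed (i). Thus the one-step estimator satisfies the conclusion of Theorem \ref{thm} under (ii)--(v) and (b), read with $q=U$.

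\subsection*{Discussion of regularity conditions}

Conditions (i), (iii) and (iv) are those of BCvdL. Condition (i) holds whenever the logistic fit in step 3 has a finite maximizer, since $P_nD_n=P_n[A(Y-q)/g]$ is then its vanishing score. Their condition (ii) consists of ours together with $\|U-V\|=\op(n^{-1/4})$, which we do not need. Their condition (vi) is
\[
\E\left[\frac{\E(A\mid U,q,V)-\E(A\mid U,V)}{\pi}\,(q-V)\right]=\op(n^{-1/2})\ .
\]
The left side is identically zero, because $q$ is a function of $U$.

BCvdL state (v) as a bound on $|\partial f_n/\partial v|$, uniform in large $n$, over the support of $(U,V)$. If each section of the support at fixed $u$ is an interval, this gives our (v) by the mean value theorem. In general, their Lemma 1 applies the bound along the whole segment from $(U,U)$ to $(U,V)$. For fixed $u$ these segments share the point $(u,u)$, so their union is an interval, and the bound on them again gives our (v). If the bound is imposed only on a support with gaps, the theorem is false (Appendix B).

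To bound their terms $R_{21,n}$ and $R_{23,n}$ by (ii) and (iii), BCvdL treat the factors $\{g-\bar G_0(W)\}/(g\pi)$ and $1/\pi$ as bounded. The first factor has conditional mean $1/\pi-1/g$ given $U$, so these two bounds imply (b). If (b) is omitted, the theorem is false even when the true PS equals $1/2$ (Appendix B). We need no uniform lower bound on $\pi$ or on $\bar G_0$.

Finally, (v) was used only for the last term of (\ref{split}). Under (i)--(iv) and (b) alone, the proof therefore gives
\begin{equation}\label{exact}
\psi_n^\#-\psi_0=P_nD_0+B_n+\op(n^{-1/2}),\qquad
B_n:=\E\left[\frac{\cov(A,V\mid U)}{g}\right]\ .
\end{equation}
Under those conditions, the expansion in Theorem \ref{thm} holds if and only if $B_n=\op(n^{-1/2})$.

\section*{Appendix B. The two tacit requirements cannot be omitted}

This appendix is not part of the proof of Theorem \ref{thm}. Each example satisfies the six conditions of BCvdL as literally worded, and in each $n^{1/2}(\psi_n^\#-\psi_0)\to-\infty$ in probability. The initial fits are deterministic sequences, which those conditions allow. Condition (vi) always holds, as shown above.

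\subsection*{Unbounded weights}

Let $W$ be uniform on $(0,1)$, let $A$ be an independent Bernoulli$(1/2)$ variable, and let $Y=1/2$. Then $V=\pi=f_n=1/2$ and $D_0=0$, so (v) holds in either form. Put $p=n^{-2/3}$ and $\gamma=p^{3/8}=n^{-1/4}$. Take $(U,g)=(3/4,\gamma)$ on $\{W\le p\}$ and $(U,g)=(1/2,1/2)$ on $\{W>p\}$. On these two sets $q$ equals $q_1=\expit(\log3+\epsilon_n/\gamma)$ and $q_0=\expit(2\epsilon_n)$, respectively.

Let $N_1$ and $N_0$ count the treated observations in the two sets. Since $np\to\infty$, we have $N_1/N_0=p\{1+\op(1)\}$. With probability tending to one, $\epsilon_n$ is the unique root of the score equation
\[
N_1(q_1-1/2)/\gamma+2N_0(q_0-1/2)=0\ ,
\]
so (i) holds. The equation gives $q_0-1/2=\Op(p/\gamma)$. Hence $\epsilon_n/\gamma=\Op(p/\gamma^2)=\op(1)$ and $q_1=3/4+\op(1)$. Substituting back, $q_0-1/2=-(p/\gamma)\{1/8+\op(1)\}$. Only a fraction $\Op(p)$ of the sample has $W\le p$, and so
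\[
\psi_n^\#-\psi_0=-n^{-5/12}\{1/8+\op(1)\}\ .
\]

The norms $\|U-V\|$, $\|q-V\|$ and $\|g-\pi\|$ are all $\Op(n^{-1/3})$, which gives (ii) and (iii). On $\{W\le p\}$ we have $|D_n|\le2/\gamma$, and elsewhere $|D_n|$ is at most $2$ and uniformly $\op(1)$. Thus $\|D_n\|^2\le4p/\gamma^2+\op(1)=\op(1)$. Moreover, $D_n$ belongs to the class of functions that are bounded in absolute value by $2W^{-3/8}$ and, for some $t$, constant on each of the four cells determined by $A$ and $\{W\le t\}$. This is a VC class with a square-integrable envelope, and is therefore Donsker \citep[Theorem 19.14 and Lemma 19.15]{vdV}. This verifies (iv).

\subsection*{A derivative bound on a support with gaps}

Let $W=(X,Z)$, where $X$ is standard normal and $Z$ is independent of $X$ and uniform on $\{-1,1\}$. Let $\bar G_0(W)=1/2+Z/4$ and $Y=V=\expit(X)$. Put $h=n^{-1/3}$ and $T=X+hZ$. Take $U=\expit(T)$ and $g=1/2$, so that (b) holds. For each $u\in(0,1)$, the support of $(U,V)$ contains just the two points with $v=\expit(\logit u\mp h)$, at which $f_n$ equals $3/4$ and $1/4$. Choose $f_n(u,\cdot)$ to be smooth and constant near each of these points, and constant for $u\in\{0,1\}$. Then $\partial f_n/\partial v=0$ on the support.

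As soon as one unit is treated, the score
\[
\sum_{i=1}^n2A_i\{\expit(X_i)-\expit(X_i+hZ_i+2\epsilon)\}
\]
is strictly decreasing in $\epsilon$ and has its root in $[-h/2,h/2]$. Hence (i) holds, and $|U-V|$ and $|q-V|$ are at most $h/2$, which gives (ii). Bayes' rule gives $\E(Z\mid T)=\tanh(hT)$, so $\|g-\pi\|=O(h)$ and (iii) holds. Next,
\[
D_n-D_0=(1-2A)(q-V)-(\psi_n^\#-\psi_0)
\]
is uniformly $\op(1)$. It belongs to a family that is uniformly Lipschitz in the bounded parameter $(h,\epsilon_n,\psi_n^\#)$, and such a family is Donsker \citep[Example 19.7]{vdV}. Thus (iv) holds, and (\ref{exact}) applies.

Given $T$, we have $V=\expit(T-hZ)$, and therefore
\[
\cov(A,V\mid U)=-\tfrac18\{\expit(T+h)-\expit(T-h)\}\{1-\tanh^2(hT)\}\ .
\]
By bounded convergence, $B_n/h\to-c$ with $c=\E[\expit'(X)]/2>0$. It follows from (\ref{exact}) that $\psi_n^\#-\psi_0=-n^{-1/3}\{c+\op(1)\}$.

\end{document}
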